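# A short derivation of the Monte Carlo replica posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Costantini, Madigan, Mantani and Moore calculated the parameter distribution produced by the Monte Carlo replica method, and concluded that it is Bayesian for linear theories but not for others. We give short proofs of both halves of this result. The distribution is obtained by counting best fits, which removes the need for coordinates on pseudodata space and treats all ranks and multiple minima at once. The comparison with Bayesian inference does not use this formula at all. Agreement forces the residual of a replica to be independent of its fitted prediction, which happens only when the predictions fill an affine subspace.

**Keywords:** Bayesian Statistics, Global Fits, Nonlinear Least Squares

## 1 Introduction

An uncertainty on a fitted parameter can be interpreted only if one knows which probability distribution it summarises. In the *Monte Carlo replica method*, Gaussian noise is added to the measured data, the theory is refitted, and the resulting best fits are used as though they were samples from a Bayesian posterior. The method is common in fits of parton distribution functions (PDFs) and of the Standard Model Effective Field Theory (SMEFT).

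For linear theories this practice is known to be justified; see Ref. [2]. The general case was studied by Costantini, Madigan, Mantani and Moore [1]. They assume a bijective system of coordinates on pseudodata space, specialise to a single-valued best fit, and change variables in an integral over delta functions. They then evaluate the formula for linear theories, and exhibit disagreement in non-linear examples. More recently, Ref. [3] computed the discrepancy at leading order in the noise.

Related calculations are older. Describing data by a point on a surface and a normal displacement goes back to Hotelling and Weyl [4], and Pázman [5] applied it to least squares. Hillier and Armstrong [6] gave an exact density for maximum likelihood estimators under regularity conditions. Vallisneri [7] gave a brief formal derivation, which requires a Jacobian of full rank and includes stationary points other than the best fit. Counting preimages is the usual route to the Kac–Rice formula [8], and it is used for randomised fits in Ref. [9].

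This note simplifies the argument of Ref. [1] in two ways. Firstly, we count best fits instead of solving for them. The map and the determinant are those of Ref. [1], since they appear in the statement, but the map never has to be inverted. Secondly, we decide the question of agreement by a separate argument containing no determinant. This proves disagreement in general, and not only in examples. We have not found this second argument in the literature, although it is in the spirit of Basu's theorem [10] and of Lindley's characterisation of Bayesian fiducial distributions [11].

The proofs and toy examples are in Sect. 2. We apply them to global fits in Sect. 3 and conclude in Sect. 4. In App. A we show that, for analytic theories, the parametrisations assumed in Ref. [1] can always be supplied in the form that we need.

## 2 The mathematics of the Monte Carlo posterior

We fix notation in Sect. 2.1, calculate the Monte Carlo posterior in Sect. 2.2, and compare it with the Bayesian posterior in Sect. 2.3. The two arguments are independent. Their conclusions are collected as a theorem at the end of Sect. 2.3, and illustrated in Sect. 2.4.

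### 2.1 Bayesian and Monte Carlo posteriors

Let $t:\mathbb R^p\to\mathbb R^n$ be a smooth theory prediction with Jacobian $J=\partial t/\partial c$, and let $\Sigma$ be a positive definite covariance matrix. Write

$$\|x\|^2=x^T\Sigma^{-1}x,\qquad \chi^2_d(c)=\|d-t(c)\|^2 .$$

**Bayesian method.** Given an observation $d_0$ and a prior measure $\pi$, possibly improper, the posterior is proportional to $e^{-\chi^2_{d_0}(c)/2}\,\pi(\mathrm dc)$. By the *uniform* prior we mean Lebesgue measure, the limit of ever wider boxes.

**Monte Carlo method.** Pseudodata $d$ are drawn from $\mathcal N(d_0,\Sigma)$, whose density is

$$\varphi(d)=Z^{-1}e^{-\|d-d_0\|^2/2},\qquad Z=\sqrt{\det(2\pi\Sigma)} .$$

Let $B(d)$ be the set of *best fits*, that is, global minimisers of $\chi^2_d$. As in Ref. [1], we suppose that the minimum is attained and that there are no flat directions: $B(d)$ is non-empty and finite for almost every $d$. Following Eq. (2.7) of that work, every best fit is counted. Up to normalisation, the *Monte Carlo posterior* of a Borel set $E$ is therefore

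$$\mu_{d_0}(E)=\int \#\big(E\cap B(d)\big)\,\varphi(d)\,\mathrm dd. \tag{2.1}$$

When the best fit is unique, this is simply its probability distribution. The only fact about best fits that requires calculus is stationarity:

$$c\in B(d)\quad\Longrightarrow\quad J(c)^T\Sigma^{-1}\big(d-t(c)\big)=0. \tag{2.2}$$

### 2.2 Calculation of the posterior by counting

We use the substitution rule in the form that allows many-to-one maps, also called the area formula [12]. If $F:W\to\mathbb R^n$ is $C^1$ on an open set $W\subseteq\mathbb R^n$, and $h\ge0$ is Borel, then

$$\int_{\mathbb R^n}\sum_{x\in F^{-1}(d)}h(x)\,\mathrm dd=\int_W h(x)\,|\det DF(x)|\,\mathrm dx. \tag{2.3}$$

To see this, cut the set where $\det DF\ne0$ into countably many Borel pieces, each inside an open set on which $F$ is a diffeomorphism, and add the ordinary substitution rules. The remaining points contribute to neither side, because their image is null [13, Theorem 3-14].

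**Patches.** The formula is written in terms of two $C^1$ functions on an open set $U\subseteq\mathbb R^k$:

- an injective map $f:U\to\mathbb R^p$;
- an $n\times(n-k)$ matrix $M(u)$ with independent columns, whose span contains $\ker J(f(u))^T$.

We call such a pair a *patch*. The pairs $(f,M)$ of Ref. [1], for which $k$ is the rank of $J$, are patches. Put

$$F(u,\lambda)=t(f(u))+\Sigma M(u)\lambda,\qquad \Lambda(u)=\{\lambda\in\mathbb R^{n-k}: f(u)\in B(F(u,\lambda))\}.$$

An integral over $\mathbb R^0$ means evaluation at its only point.

**Counting best fits.** Let $E\subseteq f(U)$ be Borel, and let

$$G=\{(u,\lambda): f(u)\in E,\ \lambda\in\Lambda(u)\}.$$

This set is Borel, since $\lambda\in\Lambda(u)$ is a closed condition on $(u,\lambda)$. By Eq. (2.2), $f(u)$ is a best fit to $d$ exactly when $d=F(u,\lambda)$ for some $\lambda\in\Lambda(u)$, and this $\lambda$ is unique. Hence $\#(E\cap B(d))=\#(G\cap F^{-1}(d))$. Taking $h=\mathbf 1_G\cdot(\varphi\circ F)$ in Eq. (2.3) gives

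$$\mu_{d_0}(E)=\int_G\varphi\big(F(u,\lambda)\big)\,|\det DF(u,\lambda)|\,\mathrm du\,\mathrm d\lambda .$$

Expanding the square in $\varphi$, we obtain

$$\mu_{d_0}(E)=\frac1Z\int_{f^{-1}(E)}e^{-\frac12\chi^2_{d_0}(f(u))}\,w_{d_0}(u)\,\mathrm du, \tag{2.4}$$

$$w_{d_0}(u)=\int_{\Lambda(u)}\left|\det\left(\frac{\partial(t\circ f+\Sigma M\lambda)}{\partial u}\,\middle|\,\Sigma M\right)\right| e^{-\frac12\lambda^TM^T\Sigma M\lambda+\lambda^TM^T(d_0-t(f(u)))}\,\mathrm d\lambda. \tag{2.5}$$

This completes the calculation. In delta function notation, the density is proportional to $e^{-\chi^2_{d_0}(c)/2}\int\mathrm du\,\delta(c-f(u))\,w_{d_0}(u)$, which is Eq. (2.17) of Ref. [1].

We did not need $F$ to be a coordinate system, nor the minimum to be unique or non-degenerate. If countably many patches cover parameter space, the whole posterior is found by making their images disjoint and adding.

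**Full rank and lower rank.** Near a point where $J$ has rank $p$, order its rows so that the top $p\times p$ block $J_1$ is invertible, and call the remaining block $J_2$. Then

$$f(u)=u,\qquad M=\begin{pmatrix}-(J_1^T)^{-1}J_2^T\\ I\end{pmatrix} \tag{2.6}$$

is a patch, and Eq. (2.4) becomes the density given in Eq. (2.18) of Ref. [1]. For a patch with $k<p$, the set $f(U)$ has zero volume, so any mass it carries is a delta function singularity.

### 2.3 Comparison with the Bayesian posterior

For a single observation, the two posteriors agree precisely when the prior is proportional to $e^{\chi^2_{d_0}/2}\mu_{d_0}$. On a patch this is the weight $w_{d_0}$, as observed in Ref. [1]. A prior should not, however, be chosen using the data. We therefore say that the methods *agree* if there is a single measure $\pi$ such that

$$\mu_{d_0}(\mathrm dc)=C(d_0)\,e^{-\chi^2_{d_0}(c)/2}\,\pi(\mathrm dc),\qquad 0<C(d_0)<\infty, \tag{2.7}$$

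for all $d_0$ in some non-empty open set $O$.

Let $A$ be the smallest affine subspace containing $t(\mathbb R^p)$. We call the theory *affine* if its predictions are dense in $A$. We shall show that the methods agree exactly for affine theories.

**The fitted prediction.** For almost every $d$, all best fits give the same prediction $y=t(c)$. Indeed, $\rho(d)=\inf_c\chi^2_d(c)$ is locally Lipschitz, hence differentiable almost everywhere by Rademacher's theorem [12]. If $c\in B(d)$, the function $d'\mapsto\chi^2_{d'}(c)$ touches $\rho$ from above at $d$. Thus $\nabla\rho(d)=2\Sigma^{-1}(d-t(c))$, which determines $t(c)$.

In particular, $B(d)=t^{-1}(y)$ almost surely. We write $r=d-y$ for the residual.

**Affine theories agree.** For an affine theory, $y$ is the orthogonal projection of $d$ onto $A$ for the norm $\|\cdot\|$. By Pythagoras' theorem, its density on $A$ is proportional to $e^{-\|d_0-y\|^2/2}$. Therefore Eq. (2.7) holds for every $d_0$, with

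$$\pi(E)=\int_A\#\big(E\cap t^{-1}(y)\big)\,\mathrm dy. \tag{2.8}$$

For a linear theory $t(c)=t_0+t_{\rm lin}c$ of rank $p$, this is the uniform prior.

**Agreement makes the residual independent.** Now suppose that Eq. (2.7) holds. Divide both sides by the number of parameter values having the prediction $t(c)$, and push forward by $t$. It follows that $y$ has distribution

$$C(d_0)\,e^{-\|d_0-y\|^2/2}\,\nu(\mathrm dy), \tag{2.9}$$

where $\nu$ does not depend on $d_0$.

Choose data coordinates in which $\Sigma=I$ and $0\in O$, and let $\mathbb E_a$ denote expectation when $d_0=a$. For $a\in O$ and a Borel set $S$, evaluate $e^{\|a\|^2/2}\,\mathbb E_a[\mathbf 1_S(y)e^{-a\cdot y}]$ in two ways, first from the Gaussian density of $d$ and then from Eq. (2.9):

$$\mathbb E_0\big[\mathbf 1_S(y)\,e^{a\cdot r}\big]=\frac{C(a)}{C(0)}\;\mathbb P_0(y\in S).$$

So the moment generating function of $r$, conditional on $y\in S$, is finite near the origin and does not depend on $S$ there. Such a function determines the distribution. Hence $r$ and $y$ are independent under $\mathbb P_0$.

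**Independence makes the theory affine.** Almost surely,

$$\|r\|\le\|y+r-t(c')\|\qquad\text{for all }c'.$$

This condition is closed, so it holds on the support of $(y,r)$. By independence, that support is the product of the two separate supports. Moreover, every $t(c)$ lies in the support of $y$, since $\|y-t(c)\|\le2\|d-t(c)\|$ and $d$ has full support.

Consequently, for each $r$ in the support of the residual, *every* $c$ is a best fit to $t(c)+r$. By Eq. (2.2), $J(c)^Tr=0$ for all $c$. Thus $r\cdot t(c)$ is constant, which says that $r$ is orthogonal to $A$.

It follows that $y$ is almost surely the orthogonal projection of $d$ onto $A$, so its support is the whole of $A$. Since $y$ is always a prediction, the theory is affine.

**Summary.** We have proved the following.

> **Theorem.** In the setting of Sect. 2.1:
>
> 1. On every patch, the Monte Carlo posterior is given by Eqs. (2.4) and (2.5). Where $J$ has rank $p$, it is the likelihood multiplied by $w_{d_0}$. On patches of lower dimension, it is singular or zero.
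> 2. For a linear theory of rank $p$, it coincides for every observation with the Bayesian posterior for the uniform prior.
> 3. It coincides with the Bayesian posterior for a fixed prior, on a non-empty open set of observations, if and only if the theory is affine.

An optimiser may return just one of several best fits. If its output is distributed as in Eq. (2.7), then Eq. (2.9) again follows by pushing forward. No rule for breaking ties can therefore restore agreement for a non-affine theory.

### 2.4 Toy examples: sheared and quadratic theories

**Example 1 - Sheared theory.** The map $t(c_1,c_2)=(c_1,\,c_2+c_1^2)$ is a volume-preserving bijection of the plane. It is non-linear, yet Eq. (2.8) gives agreement with the uniform prior. The statement that non-linear theories disagree must therefore refer to the set of predictions, as it does in the theorem.

**Example 2 - Quadratic theory.** Take one datapoint of variance $\sigma^2$, and $t(c)=t_*+b(c-c_*)^2$ with $b>0$. The set $c\neq c_*$ is a patch with $M$ empty. The point $c_*$ is a patch with $M=1$ and $\Lambda=(-\infty,0]$. Adding the two gives

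$$\mu_{d_0}(\mathrm dc)=\mathbb P(d\le t_*)\,\delta_{c_*}(\mathrm dc)+\frac{|t'(c)|}{\sqrt{2\pi\sigma^2}}\,e^{-\chi^2_{d_0}(c)/2}\,\mathrm dc .$$

The second term has mass $2\,\mathbb P(d>t_*)$, so both branches are already counted. The additional factor of 2 in the corresponding example of Ref. [1] is appropriate only if the branches are folded onto a half-line.

## 3 Applications in high-energy physics

The SMEFT and toy PDF predictions considered in Ref. [1] are polynomial. Under the assumptions of Sect. 2.1, App. A then shows that Eq. (2.4) accounts for the entire posterior.

**SMEFT fits.** A coordinate function on an affine subspace is either constant or unbounded in both directions. A single prediction that is non-constant and bounded below therefore excludes agreement, whatever the prior. This applies to any non-constant cross-section obtained by squaring an amplitude that depends linearly on the Wilson coefficients.

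**PDF fits.** Deep inelastic scattering predictions that are linear in the parameters fall under part 2 of the theorem. For hadronic data, note that in an affine theory $y$ has a density on $A$ and lies in the smooth image of $\mathbb R^p$, so $\dim A\le p$. A purely quadratic theory thus cannot agree with a Bayesian fit once more than $p$ of its quadratic forms are linearly independent. This criterion does not measure the size of the discrepancy, for which we refer to Refs. [1, 3].

## 4 Conclusions

In Sect. 2.2 we obtained the Monte Carlo posterior of Ref. [1] from the stationarity condition and one substitution, without assuming invertible coordinates or a single-valued fit. In Sect. 2.3 we showed, without that formula, that the method is Bayesian exactly when the predictions are dense in an affine subspace.

The formula holds on every patch of every smooth theory. Patches always exist at points of full rank, and for analytic theories they carry the whole posterior. For other smooth theories, covering the rank-deficient points by patches remains a hypothesis, as it is in Ref. [1]. The criterion for agreement needs no such hypothesis.

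## A Patches for analytic theories

This appendix is not needed for the theorem. We show that if $t$ is real-analytic, then countably many patches cover parameter space up to a set of zero Monte Carlo measure. The treatment of zero sets is a standard device; see Ref. [14].

We first claim that any analytic submanifold of $\mathbb R^p$ is covered by countably many analytic submanifolds, on each of which the restriction of $t$ has constant rank. We use induction on the dimension, the case of dimension zero being trivial.

It suffices to work in a connected chart. Let $s$ be the largest rank attained there. If $s=0$ we are done. Otherwise, choose an $s\times s$ minor $g$ of the derivative that is not identically zero. The rank is constant on the open set $\{g\ne0\}$. At a zero of $g$, analyticity provides a non-vanishing derivative of least order, so the point lies in one of the sets

$$\{\partial^\alpha g=0,\ \nabla\partial^\alpha g\ne0\}.$$

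These are countably many analytic submanifolds of lower dimension, and the claim follows by induction.

Apply the claim to $\mathbb R^p$, and let $S$ be one of the resulting submanifolds, of dimension $k$.

- Suppose the rank of $t|_S$ is less than $k$. By the constant rank theorem, each point of $S$ lies on a curve along which $t$ is constant. Such a point is a best fit only when $B(d)$ is infinite, so $\mu_{d_0}(S)=0$.
- Suppose the rank is $k$. Cover $S$ by countably many charts $f$, on each of which a fixed $k\times k$ block of $K=J\,\partial f/\partial u$ is invertible. The matrix $M$ of Eq. (2.6), built from $K$ in place of $J$, has columns spanning $\ker K^T\supseteq\ker J^T$. Hence $(f,M)$ is a patch.

This proves the assertion. Where the last inclusion is strict, $\Lambda(u)$ lies in a proper subspace and $w_{d_0}(u)=0$. Only points at which $J$ has rank exactly $k$ contribute, in accordance with Ref. [1].
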